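# Simulated Annealing with Larger Neighbourhoods: A Finite-Time Comparison Near Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao (1991) stated that simulated annealing (SA) is more likely to arrive at a global optimum when its neighbourhood is enlarged and all else is unchanged. This paper first shows that the statement fails for runs of general length, even in one dimension. It then proves an inequality which takes its place.

Consider two lazy reversible annealing algorithms which start from the same Gibbs distribution, for instance the uniform one, and follow the same decreasing temperatures. Suppose that the Dirichlet forms of the second dominate those of the first up to a factor $\kappa$, and that they vary regularly with the temperature, as they do for a fixed neighbourhood. Then the output distribution $\nu$ of the second algorithm and the final Gibbs distribution $\pi$ satisfy
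$$\sqrt{\nu(A)}\le\sqrt{\pi(A)}+(18+60\sqrt\kappa)\sqrt\Theta$$
for every set $A$. Here $\Theta$ is a scaled integral of the distance of the *first* algorithm from equilibrium. No spectral gap is assumed, and the constants do not depend on the problem or the schedule. For every integer $\kappa\ge2$ the error term is optimal up to an absolute constant. Corollaries are given for fixed neighbourhoods and for Normal, exponential, Cauchy and harmonic generation functions.

**KEYWORDS** — Simulated Annealing, Neighbourhood Size, Nonstationary Markov Chains, Peskun Ordering, Algorithm Analysis.

## 1 Introduction

SA [2] searches a finite configuration space by generating a neighbour of the current configuration and accepting it with a probability that depends on a temperature. It imitates the physical process in which a solid is cooled slowly enough to remain close to thermal equilibrium. The user has to choose both the cooling schedule and the neighbourhood, and much less has been proved about the second choice than about the first.

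Yao [1] studied this choice. His Theorem 3.1 says that, for the same initial configuration and temperatures, a neighbourhood of radius $m\ge2$ gives a greater probability of arriving at a global optimum than the radius-one neighbourhood of standard SA (SSA). He also introduced generation probabilities which change with the temperature, and asked which generation function performs best. The proof in [1] compares one path at a time and allows only as many steps as the path has edges. It does not cover runs of realistic length, and for such runs the conclusion turns out to be false.

This paper gives a comparison for runs of any length and for any decreasing schedule. It concerns lazy reversible algorithms started in equilibrium. The main result is that *if SA stays close to equilibrium with one neighbourhood, then it does so with every larger one*, with an explicit loss. The smaller neighbourhood may change arbitrarily from one temperature to the next. The larger one must be fixed or change regularly. Nothing is assumed about barrier heights, mixing times or connectivity. The bound is informative only when the first algorithm is near equilibrium, and the counterexample shows that some such restriction is needed.

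Section 2 fixes the notation and reviews earlier comparisons. Section 3 examines one-dimensional problems, where a larger neighbourhood can do great harm or bring a quadratic gain. Section 4 proves the comparison theorem and shows that its error term cannot be improved. Section 5 derives corollaries for fixed and dynamic generation probabilities. Section 6 concludes the paper.

## 2 A Brief Review of Annealing and Its Comparison Results

Let $S$ be a finite configuration space with costs $c_X$. Let $S^*$ be the set of global minima, and put $\Delta=\max c-\min c$. We write $\mu(u)=\sum_X\mu(X)u(X)$, and $\|\mu-\nu\|=\max_A|\mu(A)-\nu(A)|$ for the total variation distance.

The Gibbs distribution at inverse temperature $b=1/T$ is $\pi_b(X)=e^{-bc_X}/Z_b$. If $\bar c_b$ and $\sigma_b^2$ are the mean and variance of the cost under $\pi_b$, then
$$\frac{d}{db}\pi_b(u)=-\pi_b\big((c-\bar c_b)u\big),\qquad \frac{d}{db}\bar c_b=-\sigma_b^2. \tag{1}$$

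Call a transition matrix $P$ *admissible at $b$* if it is reversible with respect to $\pi_b$ and has no negative eigenvalue. Its Dirichlet form is $\mathcal E(u,v)=\pi_b(u\,(I-P)v)$, and
$$\mathcal E(u):=\mathcal E(u,u)=\frac12\sum_{X,Y}\pi_b(X)P(X,Y)\,(u(X)-u(Y))^2. \tag{2}$$
Every power $P^t$ is then admissible. Its form is at most $t\mathcal E$, because $1-\lambda^t\le t(1-\lambda)$ on $[0,1]$.

A *Metropolis step* generates $Y\ne X$ with probability $g_{XY}=g_{YX}$ and accepts it with probability $\min\{1,e^{-b(c_Y-c_X)}\}$. Thus
$$\pi_b(X)P(X,Y)=g_{XY}\min\{\pi_b(X),\pi_b(Y)\},\qquad X\neq Y. \tag{3}$$
The step is *lazy* if $\sum_{Y\ne X}g_{XY}\le\frac12$ for all $X$. A lazy step is admissible. All Metropolis steps in this paper are lazy. In particular, SSA with neighbourhoods $N_X$ of constant size has $g_{XY}=1/(2|N_X|)$ for $Y\in N_X$.

Experiments on neighbourhood size were reported by Goldstein and Waterman [3] and by Cheh, Goldberg and Askin [4], the latter favouring small neighbourhoods. Mühlenbein and Zimmermann [5] found large neighbourhoods superior on particular functions. The general results are of three kinds.

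The first kind keeps the stationary distribution fixed. Increasing the off-diagonal transition probabilities of a reversible chain cannot increase its asymptotic variances (Peskun [6]), and a comparison of Dirichlet forms gives a comparison of eigenvalues [7]. Maire, Douc and Olsson [8] extended Peskun's theorem to two alternating kernels. Fill and Kahn [9] obtained comparisons at every finite time for stochastically monotone kernels. These results do not allow the temperature to change.

The second kind depends on the worst trap. For a connected neighbourhood system and temperatures decreasing to zero, Hajek [10] showed that SA converges if and only if $\sum_n e^{-d^*/T_n}=\infty$. Here $d^*$ is the greatest depth of a local minimum which is not global. Holley and Stroock [11] gave bounds through the spectral gap. These criteria behave well under enlargement of the neighbourhood. However, a single deep trap controls them, even if a finite run almost never meets it.

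The third kind is closest to this paper. Guo, Tao and Chen [12] bounded the error of annealed Langevin dynamics by the action of the path of target distributions. He, Jiang, Lei, Wang and Zhang [13] developed such bounds on finite spaces, using a flux which carries the target path exactly or up to a residual. This avoids the spectral gap, but a suitable flux has to be supplied.

The backward functions used in Section 4 are in the spirit of the backward-potential argument of [13]. What is added here is that the necessary estimate is extracted from the *error of another annealing algorithm*, and that it is transferred to the same schedule with an optimal loss. We know of no earlier finite-time inequality of this kind.

## 3 Larger Neighbourhoods in One Dimension

As in [1], we begin with configurations arranged on a line. Let SA$_m$ generate each of $X\pm1,\dots,X\pm m$ with probability $1/(4m)$, rejecting proposals outside $S$. Thus SA$_1$ is SSA. The first result shows that the larger neighbourhood can lose almost completely, even when it is given far more steps.

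**Proposition 3.1** *Let $m\ge13$ and $R\ge1$ be integers. There are a cost function on $S=\{1,\dots,m^2\}$, an integer $t$ and a number $T_0>0$ with the following property. Let the initial configuration be uniform or equal to $1$, and let all temperatures be at most $T_0$. Then SSA visits the global minimum within $t$ steps with probability at least $1-3/m$, while SA$_m$ visits it within $Rt$ steps with probability at most $9/m$.*

*Proof:* Put $X^*=m^2-2m$ and $c_{X^*}=0$, and let $c_X=m^2+1-X$ otherwise. First take the temperature to be zero, and stop each algorithm when it reaches $X^*$. Every accepted move then goes to the right or to $X^*$.

SSA reaches $X^*$ almost surely from every $X\le X^*$. It starts to the right of $X^*$ with probability at most $2/m$. Choose $t$ so that it succeeds within $t$ steps with probability at least $1-5/(2m)$.

SA$_m$ can enter $X^*$ only from $W=\{X:1\le|X-X^*|\le m\}$. An accepted move from $W$ is uniform over $m$ or $m+1$ possibilities, so it lands on $X^*$ with probability at most $1/m$. With probability at least $\frac12$ it either lands on $X^*$ or goes more than $m/2$ to the right. At most four moves of this last kind can be made from $W$. The expected number of accepted moves from $W$ is therefore at most $8$. Hence SA$_m$ ever visits $X^*$ with probability at most $8/m+1/m^2$.

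At temperatures not exceeding $T_0$, a step makes an uphill move with probability at most $e^{-1/T_0}$. Choose $T_0$ with $Rt\,e^{-1/T_0}\le1/(2m)$. Each algorithm can then be coupled with its zero-temperature version so that they differ with probability at most $1/(2m)$. Both bounds follow.

Q.E.D.

The same proof works without laziness. In this example SSA succeeds through a sudden quench, far from equilibrium.

On landscapes which are smooth at the scale of the neighbourhood, the extension has a real advantage. A standard local averaging argument expresses it in terms of Dirichlet forms.

**Proposition 3.2** *Let $S$ be a cycle of more than $2m$ points. Suppose that $b\ge0$ and $b|c_X-c_Y|\le1$ whenever $X$ and $Y$ are within distance $m$. At inverse temperature $b$, let $\mathcal F$ be the form of $m^2$ steps of SSA and $\mathcal E^{(m)}$ the form of one step of SA$_m$. Then $\mathcal F(u)\le44\,\mathcal E^{(m)}(u)$ for all $u$.*

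*Proof:* Write $\pi=\pi_b$. By (2) and (3),
$$\mathcal E^{(m)}(u)=\frac1{4m}\sum_X\sum_{j=1}^m\min\{\pi(X),\pi(X+j)\}\,(u(X+j)-u(X))^2 .$$
The weights of points within distance $m$ differ by a factor of at most $e$. Put $v(X)=\frac1m\sum_{j=1}^mu(X+j)$. Jensen's inequality gives $\pi((u-v)^2)\le4e\,\mathcal E^{(m)}(u)$.

Since $v(X)-v(X-1)=(u(X+m)-u(X))/m$, we also have
$$\begin{aligned}
m^2\mathcal E^{(1)}(v)&\le\frac14\sum_X\pi(X)(u(X+m)-u(X))^2\\
&\le\frac1{2m}\sum_X\pi(X)\sum_{j=1}^m\Big[(u(X+j)-u(X))^2+(u(X+m)-u(X+j))^2\Big]\\
&\le4e\,\mathcal E^{(m)}(u).
\end{aligned}$$
Admissibility gives $\mathcal F(u-v)\le\pi((u-v)^2)$ and $\mathcal F(v)\le m^2\mathcal E^{(1)}(v)$. Therefore $\mathcal F(u)\le2\mathcal F(u-v)+2\mathcal F(v)\le16e\,\mathcal E^{(m)}(u)$.

Q.E.D.

The next section turns any such comparison of forms into a comparison of whole annealing runs.

## 4 A General Comparison Theorem

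Fix inverse temperatures $0\le\beta_0<\beta_1<\dots<\beta_n\le B$. Usually $B=\beta_n$. Two algorithms start from $\pi_{\beta_0}$, which is the uniform distribution when $\beta_0=0$. Stage $k$ is the inner loop at $\beta_k$, for $1\le k\le n$.

- The *reference algorithm* applies a transition matrix $Q_k$, which may represent many steps.
- The *extended algorithm* makes $r_k\ge1$ steps with a transition matrix $P_k$.

Both $Q_k$ and $P_k$ are assumed admissible at $\beta_k$. Their forms are denoted by $\mathcal F_k$ and $\mathcal E_k$. We use two conditions, in which $\kappa\ge0$, $K>0$ and $K\ge\Delta$.

**(n1)** $\mathcal F_k(u)\le\kappa\,r_k\,\mathcal E_k(u)$ for all $k$ and $u$.

**(n2)** $\mathcal E_j(u)\le e^{K|\beta_j-\beta_k|}\,\mathcal E_k(u)$ for all $j,k$ and $u$.

Condition (n1) says that the neighbourhood is larger. Condition (n2) concerns the extended algorithm only. By (1)–(3), it holds with $K=\Delta$ for Metropolis steps with fixed generation probabilities.

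For $\beta_0\le b\le B$, let $\mu_b$ be the distribution of the reference algorithm after all stages with $\beta_k\le b$. Define its *lag* and its *integrated lag* by
$$\varepsilon(b)=\|\mu_b-\pi_b\|,\qquad \Theta=K\int_{\beta_0}^B\varepsilon(b)\,db. \tag{4}$$
Between stages $\mu_b$ is constant while $\pi_b$ moves, so the lag also records the effect of large temperature decrements. The output distribution of the extended algorithm is
$$\nu=\pi_{\beta_0}P_1^{r_1}\cdots P_n^{r_n}.$$

The lag can be bounded through the mean cost alone. The relative entropy of $\mu_b$ with respect to $\pi_b$ has derivative $\mu_b(c)-\bar c_b$ between stages, and it does not increase at a stage. Pinsker's inequality therefore gives
$$2\,\varepsilon(b)^2\le\int_{\beta_0}^b(\mu_s(c)-\bar c_s)\,ds .$$
This is a form of the relation between dissipation and lag in [14]. It is not needed in the proofs.

### 4.1 Preliminaries

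The first lemma says that if the reference algorithm follows the Gibbs distribution, then the Gibbs mean of a function with small Dirichlet form changes slowly.

**Lemma 4.1** *Let $\beta_0\le a<b\le B$ with $K(b-a)\le1$, and let $0\le u\le1$. Then*
$$|\pi_a(u)-\pi_b(u)|\le\varepsilon(a)+\varepsilon(b)+\Big(G(a,b)\sum_{a<\beta_k\le b}\mathcal F_k(u)\Big)^{1/2}, \tag{5}$$
*where $G(a,b)=8K\int_a^b(\varepsilon(a)+\varepsilon(s))\,ds$.*

*Proof:* Restart the reference algorithm from $\pi_a$, and let $\rho_s$ be its distribution after the stages with $a<\beta_k\le s$. Transition matrices contract total variation, so $\|\rho_s-\mu_s\|\le\varepsilon(a)$. Hence
$$\|\rho_s-\pi_s\|\le\varepsilon(a)+\varepsilon(s). \tag{6}$$

Let $f_s=\rho_s/\pi_s$, and let $f^{(k)}$ be its left limit at $\beta_k$. Between stages, $\partial_sf_s=(c-\bar c_s)f_s$. By reversibility, stage $k$ replaces $f^{(k)}$ by $Q_kf^{(k)}$. Since $f_a=1$, it follows that $0\le f_s\le e$ on $[a,b]$.

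Put $\chi(s)=\pi_s(f_s^2)-1$. Then $\chi(a)=0$ and $\chi(b)\ge0$. Between stages,
$$\chi'(s)=\pi_s\big((c-\bar c_s)(f_s^2-1)\big)\le K(1+e)\,\pi_s(|f_s-1|)\le8K\|\rho_s-\pi_s\|.$$
At stage $k$, $\chi$ falls by $\pi_{\beta_k}(f^{(k)}(I-Q_k^2)f^{(k)})$. This is at least $\mathcal F_k(f^{(k)})$, because $Q_k$ has no negative eigenvalue. Using (6), we get
$$\sum_{a<\beta_k\le b}\mathcal F_k(f^{(k)})\le G(a,b).$$

Adding the changes in $\rho_s(u)$ over the stages gives
$$\pi_a(u)-\rho_b(u)=\sum_{a<\beta_k\le b}\mathcal F_k(f^{(k)},u).$$
Apply the Cauchy–Schwarz inequality to this sum, and bound $|\rho_b(u)-\pi_b(u)|$ by (6).

Q.E.D.

We turn to the extended algorithm. Fix $\varphi:S\to[0,1]$ and define
$$z_n=\varphi,\qquad z_{k-1}=P_k^{r_k}z_k,\qquad D_k=\pi_{\beta_k}(z_k^2)-\pi_{\beta_k}(z_{k-1}^2).$$
Put $y_b=z_{k-1}$ for $\beta_{k-1}\le b<\beta_k$, and $y_b=\varphi$ for $\beta_n\le b\le B$. Thus $y_b(X)$ is the expected final value of $\varphi$ when the stages beyond $b$ are run from $X$. In particular, $0\le y_b\le1$ and $\nu(\varphi)=\pi_{\beta_0}(y_{\beta_0})$.

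The second lemma bounds the form of $y_a$ at a *later* stage by the quantity $D_k$ of that stage. This is what allows an arbitrary schedule.

**Lemma 4.2** *Assume (n1) and (n2). Then $D_k\ge0$. If $\beta_0\le a<\beta_k$ and $u$ is $y_a$ or $y_a^2$, then*
$$\mathcal F_k(u)\le2\kappa\,e^{2K(\beta_k-a)}D_k. \tag{7}$$

*Proof:* For $0\le\lambda\le1$ we have $1-\lambda^{2r}\ge2r(1-\lambda)\lambda^{2r}$ and $(1-\lambda)\lambda^{2r}\le1-\lambda$. Expanding $z_i$ in eigenvectors of $P_i$ gives
$$D_i\ge2r_i\,\mathcal E_i(z_{i-1}),\qquad \mathcal E_i(z_{i-1})\le\mathcal E_i(z_i). \tag{8}$$
The second inequality and (n2) yield
$$\mathcal E_i(z_{i-1})\le e^{K(\beta_{i+1}-\beta_i)}\mathcal E_{i+1}(z_i),\qquad i<n.$$

Let $j$ be the first index with $\beta_j>a$, so that $j\le k$ and $y_a=z_{j-1}$. Use (n2) once, and then iterate the last inequality:
$$\mathcal E_k(y_a)\le e^{K(\beta_k-\beta_j)}\mathcal E_j(z_{j-1})\le e^{2K(\beta_k-\beta_j)}\mathcal E_k(z_{k-1}).$$
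By (n1) and (8), $\mathcal F_k(y_a)\le\frac\kappa2e^{2K(\beta_k-a)}D_k$. Finally, (2) and $0\le y_a\le1$ give $\mathcal F_k(y_a^2)\le4\mathcal F_k(y_a)$.

Q.E.D.

To use (7), we must bound the rate of decrease of a Gibbs mean by differences which look only forward in $b$.

**Lemma 4.3** *If $u\ge0$ and $0<Kh\le\frac12$, then*
$$h\,\pi_a\big((c-\bar c_a)u\big)\le3|\pi_a(u)-\pi_{a+h}(u)|+|\pi_a(u)-\pi_{a+2h}(u)|+8h^2\sigma_a^2\,\pi_a(u). \tag{9}$$

*Proof:* The function $2-3e^{-x}+e^{-2x}-x$ vanishes at $0$ and has derivative $(2e^{-x}-1)(1-e^{-x})$. It is therefore nonnegative for $x\le\ln2$. Put $\xi=h(c-\bar c_a)$, so that $|\xi|\le\frac12$. Then
$$\pi_a(\xi u)\le2\pi_a(u)-3\pi_a(e^{-\xi}u)+\pi_a(e^{-2\xi}u). \tag{10}$$

For $j=1,2$ we have $\pi_a(e^{-j\xi}u)=\zeta_j\,\pi_{a+jh}(u)$, where $\zeta_j=\pi_a(e^{-j\xi})\ge1$ by Jensen's inequality. In particular, $\pi_a(e^{-\xi}u)\ge\pi_{a+h}(u)$.

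Since $e^x-1-x\le(e-2)x^2$ for $|x|\le1$, we have $\zeta_2-1\le4(e-2)h^2\sigma_a^2$. Hence
$$\pi_a(e^{-2\xi}u)-\pi_{a+2h}(u)=(1-\zeta_2^{-1})\,\pi_a(e^{-2\xi}u)\le4e(e-2)h^2\sigma_a^2\,\pi_a(u).$$
Substitute both estimates in (10) and use $4e(e-2)<8$.

Q.E.D.

### 4.2 Comparison of the two algorithms

From now on, put $C_\kappa=18+60\sqrt\kappa$.

**Theorem 4.1** *Suppose that both algorithms start from $\pi_{\beta_0}$, that their transition matrices are admissible, and that (n1) and (n2) hold. Then, for every $\varphi:S\to[0,1]$,*
$$\sqrt{\nu(\varphi)}\le\sqrt{\pi_B(\varphi)}+C_\kappa\sqrt\Theta. \tag{11}$$
*In particular, $\|\nu-\pi_B\|\le2C_\kappa\sqrt\Theta$, and the probability of ending at a global minimum satisfies*
$$\nu(S^*)\ge\mu_B(S^*)-\varepsilon(B)-2C_\kappa\sqrt\Theta, \tag{12}$$
$$1-\nu(S^*)\le2\big(1-\pi_B(S^*)\big)+2C_\kappa^2\,\Theta. \tag{13}$$

*Proof:* Let $D=\sum_kD_k$, and let $V$ be the larger of $D$ and $\sup_b\pi_b(y_b)$. Then $V\ge\nu(\varphi)$ and $V\ge\pi_B(\varphi)$.

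The function $b\mapsto\pi_b(y_b)$ is continuous, because $\pi_{\beta_k}P_k=\pi_{\beta_k}$. The function $b\mapsto\pi_b(y_b^2)$ jumps up by $D_k$ at $\beta_k$. By (1), for every $a_0\in[\beta_0,B]$,
$$\pi_{a_0}(y_{a_0})=\pi_B(\varphi)+\int_{a_0}^B\pi_a\big((c-\bar c_a)y_a\big)\,da, \tag{14}$$
$$D=\pi_B(\varphi^2)-\pi_{\beta_0}(y_{\beta_0}^2)+\int_{\beta_0}^B\pi_a\big((c-\bar c_a)y_a^2\big)\,da. \tag{15}$$

We use $\Theta$ only as an upper bound for $K\int\varepsilon$, so by a limiting argument we may assume $\Theta>0$. If $V\le4\Theta$, then (11) is immediate. Otherwise put
$$\theta=\sqrt{\Theta/V}<\tfrac12,\qquad h=\theta/K.$$
Let $u_a$ stand for either $y_a$ or $y_a^2$. In both cases $\pi_a(u_a)\le V$. We claim that, for every $a_0\in[\beta_0,B]$,
$$\int_{a_0}^B\pi_a\big((c-\bar c_a)u_a\big)\,da\le C_\kappa\sqrt{\Theta V}. \tag{16}$$

The integrand is at most $KV$, so the range $a>B-2h$ contributes at most $2\theta V$. On the remaining range $a_0\le a\le B-2h$, which may be empty, divide (9) by $h$. Then bound the two differences by (5), with $b=a+h$ and $b=a+2h$. Three kinds of terms result.

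*Variance terms.* By (1), $\int\sigma_a^2\,da\le\Delta\le K$. These terms contribute at most $8hKV=8\theta V$.

*Lag terms.* These contribute
$$\frac1h\int\big[4\varepsilon(a)+3\varepsilon(a+h)+\varepsilon(a+2h)\big]\,da\le\frac{8\Theta}{Kh}=\frac{8\Theta}\theta .$$

*Square-root terms.* Let $j\in\{1,2\}$. A given point belongs to $(a,a+jh]$ for a set of $a$ of length at most $jh$. Fubini's theorem, (7) and $2Kh\le1$ therefore give
$$\int G(a,a+jh)\,da\le16jh\,\Theta,\qquad \int\sum_{a<\beta_k\le a+jh}\mathcal F_k(u_a)\,da\le2\kappa e^{j}\,jh\,D .$$
The term with $j=1$ has weight $3/h$, and the term with $j=2$ has weight $1/h$. By the Cauchy–Schwarz inequality, together they contribute at most
$$\big(3\sqrt{32e}+2\sqrt{32e^2}\big)\sqrt{\kappa\Theta D}\le60\sqrt{\kappa\Theta V}.$$

Since $10\theta V+8\Theta/\theta=18\sqrt{\Theta V}$, the claim (16) follows.

Substituting (16) in (14) and (15) gives
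$$V\le\pi_B(\varphi)+C_\kappa\sqrt{\Theta V}.$$
Divide by $\sqrt V$ and use $V\ge\pi_B(\varphi)$ and $V\ge\nu(\varphi)$. This proves (11).

Now let $\varphi$ be the indicator of a set $A$. Since $\sqrt{\nu(A)}+\sqrt{\pi_B(A)}\le2$, (11) gives $\nu(A)-\pi_B(A)\le2C_\kappa\sqrt\Theta$. This proves the total variation bound, and hence (12). Squaring (11) for $A=S\setminus S^*$ gives (13).

Q.E.D.

Inequality (12) is the comparison sought in [1], with an error term which Proposition 3.1 shows cannot be omitted. Inequality (13) shows that the loss in failure probability is only linear in $\Theta$ once the final temperature is low. Both also give lower bounds on the probability of visiting $S^*$ during the run. The theorem applies at every intermediate stage too, since a run may be stopped there.

### 4.3 Optimality of the error term

In the next example the reference algorithm stays within $O(1/n)$ of equilibrium over $n$ steps. The added moves transport probability along a line, and the displacement accumulates. The mechanism resembles that of a flashing ratchet [15].

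**Theorem 4.2** *For every integer $\kappa\ge2$ there are pairs of lazy Metropolis algorithms with fixed neighbourhoods which satisfy the hypotheses of Theorem 4.1, have arbitrarily small $\Theta>0$, and admit a set $A$ with*
$$\sqrt{\nu(A)}\ge\sqrt{\pi_B(A)}+\tfrac1{29}\sqrt{\kappa\Theta}.$$

*Proof:* Let $M\ge10$ be even and $S=\{1,\dots,2M\}$. Odd points have cost $0$ and even points have cost $1$. Put $n=\kappa M^2$, $\beta_k=k/n$ and $r_k=1$.

Let $Q_k$ be one Metropolis step with $g=\frac12$ within each pair $\{2i-1,2i\}$. Let $P_k$ be one Metropolis step with $g=1/(2\kappa)$ between all adjacent points. Conditions (n1) and (n2) hold with $K=1$.

The reference algorithm remains uniform over the pairs, with the same two-state distribution in each. The Gibbs probability of an even point is $q(b)=1/(1+e^b)$, and $|q'|\le\frac14$. The second eigenvalue of each two-state step lies in $[0,\frac12]$. Therefore
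$$\varepsilon(\beta_k)\le\tfrac12\big(\varepsilon(\beta_{k-1})+\tfrac1{4n}\big).$$
By induction $\varepsilon(\beta_k)\le1/(4n)$, and so $\varepsilon(b)\le1/(2n)$ on $[0,1]$. Wherever the run is stopped,
$$\kappa\Theta\le\frac1{2M^2}. \tag{17}$$

Let $\nu_k$ be the distribution of the extended algorithm after stage $k$, and put $\delta=\max_k\|\nu_k-\pi_{\beta_k}\|$. For $0\le X\le 2M$ let $w(X)=\min\{X,2M-X\}/M^2$. Define $\psi$ on $S$ by
$$\psi(1)=0,\qquad \psi(X+1)-\psi(X)=w(X).$$
Then $0\le\psi\le1$. Both neighbours of a point are accepted with the same probability, and $w(0)=w(2M)=0$. Hence
$$|(P_k-I)\psi(X)|\le\frac{|w(X)-w(X-1)|}{2\kappa}=\frac1{2n}.$$
Since $\pi_{\beta_k}((P_k-I)\psi)=0$, it follows that
$$|\nu_k(\psi)-\nu_{k-1}(\psi)|\le\frac1n\|\nu_{k-1}-\pi_{\beta_k}\|\le\frac1n\Big(\delta+\frac1{4n}\Big).$$
Sum over $k$, and use $\nu_0=\pi_0$ and $|\nu_n(\psi)-\pi_1(\psi)|\le\delta$. This gives
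$$\pi_0(\psi)-\pi_1(\psi)\le2\delta+\frac1{4n}.$$

On the other hand, $\sum_iw(2i-1)=\frac12$, so
$$\pi_0(\psi)-\pi_1(\psi)=\frac{q(0)-q(1)}{2M}>\frac{0.115}M.$$
As $1/(4n)\le0.0125/M$, we obtain $\delta\ge1/(20M)$.

Stop at a stage $k$ where $\delta$ is attained, and put $B=\beta_k$. Some set $A$ has $\nu(A)-\pi_B(A)\ge1/(20M)$. Thus $\sqrt{\nu(A)}-\sqrt{\pi_B(A)}\ge1/(40M)$, and (17) completes the proof.

Q.E.D.

In the general model, the integrated lag cannot be replaced by the largest lag either.

**Proposition 4.1** *There is a sequence of pairs of algorithms satisfying the hypotheses of Theorem 4.1 with $\kappa=2$, for which $\sup_b\varepsilon(b)\to0$ and $\|\nu-\pi_B\|\to1$.*

*Proof:* Take $\ell=M^3$ independent copies of the last example with $\kappa=2$. Add their costs and update all copies simultaneously. Tensor powers of admissible matrices are admissible.

In the order of self-adjoint operators, $0\preceq P_k\preceq(I+Q_k)/2$. Also, $\prod_i\frac{1+\lambda_i}2\le\frac12(1+\prod_i\lambda_i)$ for $\lambda_i\in[0,1]$. Hence $P_k^{\otimes\ell}\preceq(I+Q_k^{\otimes\ell})/2$, which is (n1). In one copy, every nonzero weight $\pi_b(X)P(X,Y)$, including the diagonal ones, has logarithmic derivative in $b$ of modulus at most $2$. So (n2) holds with $K=2\ell$.

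In one copy, the relative entropy of $\mu_b$ with respect to $\pi_b$ is at most $(2n)^{-2}/(q(b)(1-q(b)))\le2/n^2$. By Pinsker's inequality, the lag of the product is at most $\sqrt\ell/n=1/(2\sqrt M)$.

For the extended algorithm, stopped at the same stage as before, consider the fraction of copies which lie in $A$. Its mean exceeds its Gibbs mean by at least $1/(20M)$. Hoeffding's inequality gives $\|\nu-\pi_B\|\ge1-2e^{-M/800}$.

Q.E.D.

## 5 Fixed and Dynamic Generation Probabilities

Throughout this section the cost is not constant, and both algorithms use lazy Metropolis steps with symmetric generation probabilities. As before, they share the schedule and start from $\pi_{\beta_0}$. In stage $k$ the reference algorithm makes $t_k\ge1$ steps and the extended algorithm makes $r_k$ steps. The first corollary covers the neighbourhoods of [1, Theorem 3.1].

**Corollary 5.1** *Let the two algorithms generate uniformly from neighbourhoods $N_X\subseteq N'_X$ whose sizes do not depend on $X$. Then (11)–(13) hold with*
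$$K=\Delta,\qquad \kappa=\frac{|N'_X|}{|N_X|}\max_k\frac{t_k}{r_k}.$$
*For SSA and SA$_m$ on a cycle which satisfies the hypotheses of Proposition 3.2 at $b=B$, they hold with $\kappa=44$ even when $t_k=m^2r_k$.*

*Proof:* Condition (n2) holds because the generation probabilities are fixed. The form of $t$ steps is at most $t$ times the form of one step. So (n1) follows from (3) in the first case and from Proposition 3.2 in the second.

Q.E.D.

In the second case the larger neighbourhood inherits the guarantee while using $m^2$ times fewer steps.

If the lag never exceeds $\eta$ and $K=\Delta$, then $\Theta\le B\Delta\eta$. For costs written in binary, $B\Delta$ may be exponential in the input length. The next corollary reduces this dependence to a logarithmic one. Its proof confines the chains to a set of high probability, a familiar device which is also used in [13].

**Corollary 5.2** *Let $\beta_0=0$ and $n\ge1$. Suppose that the reference algorithm uses generation probabilities $g^{(k)}$ in stage $k$, that the extended algorithm uses fixed ones $g$, and that $t_kg^{(k)}_{XY}\le\kappa r_kg_{XY}$ for all $k$ and $X\ne Y$. Suppose that $\varepsilon(b)\le\eta$ on $[0,B]$, where $0<\eta\le1$. Put*
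$$\tau=\sum_k(t_k+r_k),\qquad L=\ln\frac{\tau|S|}\eta,\qquad J=1+\big\lceil\log_2\max\{1,B\Delta\}\big\rceil .$$
*Then, for every $A\subseteq S$,*
$$\sqrt{\nu(A)}\le\sqrt{\pi_B(A)}+3C_\kappa J\sqrt{L\eta}. \tag{18}$$

*Proof:* Normalize $\min c=0$, and note that $L>1$. Let $\varphi$ be the indicator of $A$, and define $y_b$ as in Section 4.1. Cut $[0,B]$ at the points $2^i/\Delta$, $i\ge0$, into at most $J$ intervals. It suffices to show that, on each interval $[a,a']$,
$$\sqrt{\pi_a(y_a)}\le\sqrt{\pi_{a'}(y_{a'})}+3C_\kappa\sqrt{L\eta}. \tag{19}$$
On the first interval this follows from Theorem 4.1, since there $\Theta\le\eta$.

On any other interval we have $a'\le2a$. Put $K=L/a$ and $S'=\{X:c_X\le K\}$, and let $\pi'_s$ be $\pi_s$ conditioned on $S'$. For $s\ge a$,
$$\|\pi_s-\pi'_s\|=\pi_s(S\setminus S')\le|S|e^{-L}=\eta/\tau. \tag{20}$$
Confine either algorithm to $S'$ by rejecting proposals outside it. Start it from $\pi'_a$ and run the stages in $(a,a']$. The two confined algorithms satisfy (n1) and (n2) with this $K$, which bounds the cost range on $S'$.

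While a confined algorithm is at inverse temperature $s$, its distribution $\rho$ satisfies
$$\rho(X)\le e^{K(s-a)}e^{-sc_X},\qquad X\in S'.$$
Indeed, this holds at $s=a$ because the normalizing constant is at least $1$. A Metropolis step at $s$ preserves the bound, and the right side is nondecreasing in $s$.

The probability that a given step would have left $S'$ without the confinement is therefore at most
$$e^{K(s-a)}\sum_{X\in S',\,Y\notin S'}\tilde g_{XY}\,e^{-sc_Y}\le|S|e^{-Ka}=\eta/\tau,$$
where $\tilde g$ denotes the generation probabilities in use. Each algorithm makes at most $\tau-1$ steps. Together with (20), this shows that the confined run and the unconfined run from $\pi_a$ can be coupled to agree throughout with probability at least $1-\eta$.

The unconfined reference algorithm restarted from $\pi_a$ has lag at most $2\eta$, by the contraction argument which gave (6). The confined one thus has lag at most $4\eta$ relative to $\pi'_s$. Its integrated lag is at most $4K(a'-a)\eta\le4L\eta$.

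Apply Theorem 4.1 on $S'$ to the restriction of $y_{a'}$. The error term is at most $2C_\kappa\sqrt{L\eta}$. Removing the confinement on the two sides adds at most $2\sqrt\eta\le C_\kappa\sqrt{L\eta}$. This proves (19).

Q.E.D.

Consider a family of problems in which $\ln|S|$, $J$ and $\kappa$ are polynomially bounded in the input length. Suppose SSA can keep its lag below any prescribed inverse polynomial with polynomially many steps. By (18), SA with the larger neighbourhood can then end within any prescribed inverse polynomial of $\pi_B$, also with polynomially many steps.

We finally consider the generation functions of [1, Section 5]. Let $d_{XY}$ be an integer-valued metric on $S$. Assume that, for $1\le d\le d_{max}$, the number $\omega(d)$ of configurations at distance $d$ from $X$ is positive and independent of $X$. This is the case in a Hamming space. A probability distribution $p$ on $\{1,\dots,d_{max}\}$, called a *distance law*, defines
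$$g_{XY}=\frac{p(d_{XY})}{2\,\omega(d_{XY})},\qquad 1\le d_{XY}\le d_{max},$$
with $g_{XY}=0$ at greater distances. SSA has $p(1)=1$. The Normal, exponential and Cauchy functions of [1] have $p(d)$ proportional to $e^{-bd^2/2}$, $e^{-bd}$ and $1/(1+b^2d^2)$ respectively.

For these three functions, [1] gives convergence in the limit under essentially logarithmic cooling. The following bound holds in finite time under any decreasing schedule.

**Corollary 5.3** *Let the reference algorithm be SSA, and let the extended algorithm use one of these three functions with $r_k=t_k$. Then (11)–(13) hold with $\kappa=d_{max}$. One may take $K=\Delta+d_{max}^2/2$ for the Normal function and $K=\Delta+d_{max}$ for the other two.*

*Proof:* Each law is nonincreasing in $d$, so $p(1)\ge1/d_{max}$. This gives (n1).

The logarithmic derivative in $b$ of each unnormalized weight lies in $[-\gamma,0]$. Here $\gamma=d_{max}^2/2$ for the Normal function and $\gamma=d_{max}$ for the others. In the Cauchy case this follows from $2bd^2/(1+b^2d^2)\le d$. After normalization the derivative lies in $[-\gamma,\gamma]$. By (1)–(3), condition (n2) holds with $K=\Delta+\gamma$.

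Q.E.D.

Since Theorem 4.1 asks for no regularity of the reference algorithm, one fixed law can be compared with all nonincreasing laws at once. We use the harmonic law, whose value for search at an unknown scale is known from the work of Dietzfelbinger, Rowe, Wegener and Woelfel [16].

**Corollary 5.4** *Let the reference algorithm use an arbitrary nonincreasing distance law $p_k$ in stage $k$. Put $H=\sum_{d=1}^{d_{max}}1/d\le1+\ln d_{max}$. Let the extended algorithm use the fixed law $p(d)=1/(Hd)$ with $r_k=\lceil H\rceil t_k$. Then (11)–(13) hold with $\kappa=1$ and $K=\Delta$. If $\beta_0=0$, Corollary 5.2 also applies with $\kappa=1$.*

*Proof:* Since $p_k$ is nonincreasing and sums to one, $p_k(d)\le1/d=Hp(d)$. Hence $t_kg^{(k)}_{XY}\le r_kg_{XY}$, which gives (n1). Condition (n2) holds because $p$ is fixed.

Q.E.D.

The reference algorithm here may use the Normal, exponential or Cauchy function with any predetermined sequence of widths. It may also use the stable function of index $\frac12$, or switch among these functions between stages. This includes all five candidates compared in [1].

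## 6 Conclusion

A larger neighbourhood does not always raise the probability of finding a global optimum. For lazy reversible annealing started in equilibrium, it does preserve success that is obtained by staying near equilibrium, provided the larger neighbourhood varies regularly with the temperature. Theorem 4.1 makes this precise for every cost function, every decreasing schedule and every run length. Theorem 4.2 shows that the order $\sqrt{\kappa\Theta}$ of the error in (11) is best possible.

Corollary 5.4 gives a partial answer to Yao's question about the best generation function. If any sequence of nonincreasing distance laws keeps SA sufficiently close to equilibrium, then the harmonic law does so too, without tuning and with only $O(1+\ln d_{max})$ times as many steps.

Several questions remain. We have not optimized the numerical constants or determined the best powers of $J$ and $L$ in (18). The proof also leaves open how far (n2) can be weakened, and it does not cover generation rules which are asymmetric or which adapt to the history of the search.
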